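\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{Statistical efficiency of the asynchronous stochastic gradient descent with long-memory staleness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the asynchronous stochastic gradient descent (ASGD) keeps the optimal asymptotic covariance when the staleness is very large. The objective is smooth and convex with quadratic growth, and the staleness at step $k$ is drawn independently from a memory kernel restricted to $\{0,\dots,k\}$. With step sizes of order $k^{-\alpha}$, $3/4<\alpha<1$, we prove that a tapered average of the points read by the workers attains the optimal covariance, with an error bound that is uniform over all completely monotone kernels, summable or not. The mean staleness may be as large as $k/2$, and it enters neither the step size, the estimator, nor the bound. The same holds for any number of workers with i.i.d.\ exponential computation times, if they are switched on one per update. The exponent $3/4$ cannot be lowered for this estimator.

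The usual average of the iterates behaves differently. It is efficient for every summable kernel, with no moment condition. For completely monotone kernels whose partial sums vary regularly with index $\beta<1$, its covariance is multiplied by $\tan(\pi\beta)/(\pi\beta)$ when $\beta<1/2$, and it loses the rate $n^{-1/2}$ when $\beta\ge1/2$.
\end{abstract}

\section{Introduction}

Many estimation problems in machine learning take the form
\begin{equation}
\min_{x\in\mathbb{R}^d} f(x):=\E f_\gamma(x),
\end{equation}
where $\gamma$ is a random sample. An empirical risk is the case in which $\gamma$ is uniform on a finite set. Let $x^*$ be the minimizer, $H$ the Hessian of $f$ at $x^*$, and $\Sigma$ the covariance of $\nabla f_\gamma(x^*)$. Ruppert \cite{ruppert} and Polyak and Juditsky \cite{pj} showed that the average $\bar x_n$ of the iterates of the stochastic gradient descent satisfies
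\begin{equation}\label{eff}
\sqrt n\,(\bar x_n-x^*)\Rightarrow N(0,V),\qquad V=H^{-1}\Sigma H^{-1}.
\end{equation}
This is also the limit for the exact minimizer of the empirical risk of the same $n$ samples, and it is optimal in the local minimax sense \cite{duchiruan}. We call an estimator \emph{efficient} if it satisfies \eqref{eff}.

In the asynchronous stochastic gradient descent (ASGD), the gradient applied at step $k$ was computed at an iterate that is $\tau_k$ steps old. Adding workers increases the staleness $\tau_k$, so one wants to know how large it can be before efficiency is lost. An, Lu and Ying \cite{aly} treated random staleness as a memory kernel and derived a stochastic modified equation (SME) of Langevin type for the geometric kernel. They observed that any integrable, completely monotone kernel can be resolved into auxiliary variables in the same way. We show that these variables give estimates that do not deteriorate as the staleness grows. Integrability can therefore be dropped, and efficiency survives even when the staleness is proportional to the elapsed time.

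\subsection{Related Work}

The closest result is due to Chaturapruek, Duchi and R\'e \cite{cdr}, who proved \eqref{eff} for ASGD when the delays have uniformly bounded moments of order larger than two. Their model allows inconsistent reads, which ours does not. Finite-time bounds have been obtained in terms of the maximal delay \cite{ass,sk}, the average delay or the number of workers \cite{cohen,ksj,mbew}, and the quantiles of the delays \cite{agk}. These bounds contain a term that grows with the delay, and they do not identify the limit law.

Convergence under unbounded delays is studied in \cite{hy,rrk,zhou}. In particular, Zhou et al.\ \cite{zhou} allow worst-case delays that grow linearly, using steps of order $1/(k\log k)$ or smaller. With such steps even the delay-free gradient descent converges only at a logarithmic rate. We know of no earlier efficiency theorem for staleness with infinite mean or linear growth.

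Mitliagkas et al.\ \cite{mit} observed that geometric staleness acts as momentum. Our use of the expected read and of the auxiliary variables comes from \cite{aly}. Energy functions for completely monotone memory go back to Levin and Nohel \cite{ln}. Adding a position--momentum cross term is the standard device of hypocoercivity \cite{villani}; see \cite{zy} for convergence rates of the SME with constant step size. Gadat, Panloup and Saadane \cite{gps} analyze a heavy ball method that averages past gradients with polynomial weights. There the weights are chosen by the user, whereas here the kernel is unknown and only one past gradient is applied per step.

\subsection{Our Contributions}

Section 2 describes the assumptions and the two staleness models: independent draws from a kernel restricted to $\{0,\dots,k\}$, and a pool of exponential-time workers that is switched on gradually. The steps are of order $k^{-\alpha}$.

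In Section 3 we prove moment bounds that are uniform over all completely monotone kernels and all pool sizes. Section 4 contains the main result, Theorem \ref{thm:main}: for $3/4<\alpha<1$, a tapered average of the \emph{reads} $x_{k-\tau_k}$ is efficient, uniformly over the same class. We also show that the range of $\alpha$ cannot be extended downwards, and that some hypothesis on the shape of the staleness is needed.

Section 5 treats the usual average of the iterates. It is efficient for every summable kernel, whatever its shape or tail. For non-summable, completely monotone kernels of regular variation it undergoes a phase transition. For the kernels $w_l=(l+1)^{\beta-1}$ and $3/4<\alpha<1$, the results are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
 & mean staleness & average of iterates & tapered average of reads\\
\midrule
$\beta\le0$ & $o(k)$ & efficient & efficient\\
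$0<\beta<1/2$ & $\sim\beta k/(1+\beta)$ & covariance $\frac{\tan\pi\beta}{\pi\beta}V$ & efficient\\
$1/2\le\beta<1$ & $\sim\beta k/(1+\beta)$ & slower than $n^{-1/2}$ & efficient\\
$\beta=1$ & $k/2$ & not treated & efficient\\
\bottomrule
\end{tabular}
\end{center}

\section{Staleness Models and the Modified Equation}

Starting from a deterministic $x_0$, the iteration is
\begin{equation}\label{asgd}
x_{k+1}=x_k-\eta_k\nabla f_{\gamma_k}(y_k),\qquad y_k=x_{k-\tau_k},\qquad \eta_k=\eta_0(k+1)^{-\alpha},
\end{equation}
with $\eta_0>0$ and $1/2<\alpha<1$. We call $y_k$ the \emph{read}. The following assumption is in force throughout.

\begin{assump}\label{as}
The samples $\gamma_k$ are i.i.d.\ and independent of the staleness process. Each $\nabla f_\gamma$ is $L$-Lipschitz, $\E\nabla f_\gamma=\nabla f$, and $\E|\nabla f_\gamma(x^*)|^4<\infty$. The function $f$ is convex, and there are constants $\lambda,L'>0$ and a symmetric matrix $H$ such that
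\[
f(x)-f(x^*)\ge\tfrac\lambda2|x-x^*|^2,\qquad |\nabla f(x)-H(x-x^*)|\le L'|x-x^*|^2 .
\]
\end{assump}

This implies $H\succeq\lambda I$. In the proofs we take $x^*=0$ and $f(0)=0$, so that
\begin{equation}\label{basic}
\tfrac\lambda2 f\le|\nabla f|^2\le2Lf,\qquad x\cdot\nabla f(x)\ge\max\{f(x),\,2f(x)-2L'|x|^3\}.
\end{equation}
Let $\cF_k$ be the history before update $k$. We write
\[
g_k=\nabla f(x_k),\quad \hat g_k=\nabla f_{\gamma_k}(y_k),\quad \bar g_k=\E[\hat g_k\mid\cF_k],\quad \xi_k=\nabla f_{\gamma_k}(x^*),\quad X_k=\sum_{j\le k}x_j ,
\]
and $\omega_k=(k+1)\eta_k$, which increases to infinity.

\subsection{Memory kernels}

A \emph{kernel} is a nonzero sequence $w_0,w_1,\ldots\ge0$. Put $W_k=\sum_{l\le k}w_l$. In the kernel model the $\tau_k$ are independent and
\begin{equation}\label{law}
\mathbb{P}(\tau_k=l)=w_l/W_k,\qquad 0\le l\le k .
\end{equation}
For the finitely many $k$ with $W_k=0$, set $\tau_k=k$. If $w$ is a probability distribution, this is i.i.d.\ staleness conditioned on reading an iterate that exists. The conditioning matters: we make no claim for the convention that returns $x_0$ whenever $\tau_k>k$. Formula \eqref{law} also makes sense when $\sum_l w_l=\infty$.

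A kernel is \emph{completely monotone} if, after normalizing $w_0=1$,
\[
w_l=\int_{[0,1]}\mu^l\,\varrho(d\mu)
\]
for a probability measure $\varrho$. Examples are the geometric kernels of \cite{aly,mit} with any parameter, the power laws $(l+1)^{\beta-1}$ with $\beta\le1$, and all their mixtures. For $w\equiv1$, each update reads a uniformly random past iterate.

\subsection{A pool of workers}

In a physical system the $\tau_k$ are dependent. Our second model has $M\in\{1,2,\dots,\infty\}$ workers with i.i.d.\ exponential computation times of mean one. One worker starts at $x_0$. The worker that delivers update $k$ then reads $x_{k+1}$. If some worker is still switched off, one such worker is switched on and also reads $x_{k+1}$.

Thus $M_k=\min\{M,k+1\}$ workers are active before update $k$. By memorylessness, $y_k$ is the point held by a uniformly chosen active worker. The expected time for $n$ updates is $\sum_{k<n}1/M_k\le n/M+1+\log\min\{M,n\}$.

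\subsection{Auxiliary variables}

For a completely monotone kernel, define
\[
p_k(\mu)=\sum_{j\le k}\mu^{k-j}g_j,\qquad r_k=p_k-g_k,\qquad \epsilon_k=\eta_k/W_k .
\]
Then
\begin{equation}\label{aux}
r_0=0,\qquad r_{k+1}=\mu p_k,\qquad \eta_k\bar g_k=\epsilon_k\int p_k\,d\varrho .
\end{equation}
The formal SME corresponding to \eqref{asgd} is therefore
\[
dx=-\epsilon(t)\Big(\int p\,d\varrho\Big)dt+\eta(t)\Sigma^{1/2}dB_t,\qquad dp=\big(\nabla f(x)-(1-\mu)p\big)dt,
\]
with energy $f(x)+\frac{\epsilon(t)}2\int|p|^2d\varrho$. The friction $1-\mu$ can be arbitrarily small. However, the decay of $\epsilon(t)$ drains the kinetic energy at rate at least $\alpha/t$, whatever the kernel. This is why uniform estimates are possible. The SME serves only as motivation, and all proofs concern the discrete iteration.

\section{Moment bounds that do not depend on the staleness}

In Sections 3 and 4 and in Appendix B, the constants $C,k_0$ and the deterministic $o(1)$ terms depend only on $\alpha,\eta_0,\lambda,L,L'$, $|x_0-x^*|$ and $\E|\xi_0|^4$. They do not depend on the kernel or on $M$.

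\begin{theorem}\label{thm:mom}
Let $1/2<\alpha<1$, and let the staleness come from a completely monotone kernel or from a pool of any size. Then for all $k\ge1$,
\begin{equation}\label{mom}
\E|x_k-x^*|^2+\E|y_k-x^*|^2\le Ck^{1-2\alpha},\qquad
\E\Big|\sum_{j<k}\nabla f(x_j)\Big|^2\le Ck^{2-\alpha}.
\end{equation}
\end{theorem}

The second bound improves by a factor $k^{1-\alpha}$ on what the first gives through the triangle inequality. It records the cancellation caused by the oscillation of the iterates around $x^*$.

The proof compares the dissipation of an arbitrary kernel with that of the constant kernel. Set
\[
b_k=\frac{(k+1)w_k}{W_k}\in[0,1],\qquad \chi_k(\mu)=\min\Big\{1,\frac2{(k+1)(1-\mu)}\Big\},\qquad A_k=\int\chi_k\,d\varrho .
\]

\begin{lemma}\label{lem:ker}
For every completely monotone kernel, $A_k\ge W_k/(k+1)$. If $k$ exceeds an absolute constant, then also
\[
\int\frac{\varrho(d\mu)}{(k+1)(1-\mu^2)+b_k}\le A_k .
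\]
\end{lemma}

The lemma is proved in Appendix A. The constant $1$ on its right side is what allows every $\alpha<1$. We also use Chung's lemma, which follows by induction: if $a_k\ge0$ and $a_{k+1}\le(1-\theta/(k+2))a_k+Ck^{-1-s}$ with $0<s<\theta\le1$, then $a_k=O(k^{-s})$.

\begin{proof}[Proof of Theorem \ref{thm:mom}]
We treat the kernel model here and the pool in Appendix B. Write $t=k+2$ and $e_k=\hat g_k-\bar g_k$.

\emph{Step 1: the energy.} Define
\[
K_k=\frac{\epsilon_k}2\int|r_k|^2d\varrho,\qquad \cE_k=f(x_k)+K_k,\qquad
D_k=\frac{\epsilon_k}{2t}\int\big(t(1-\mu^2)+b_{k+1}\big)|p_k|^2d\varrho .
\]
Since $|p_k|^2=|r_k|^2+2g_k\cdot p_k-|g_k|^2$,
\begin{equation}\label{Kprime}
K_k':=\frac{\epsilon_k}2\int|p_k|^2d\varrho=K_k+\eta_kg_k\cdot\bar g_k-\frac{\epsilon_k}2|g_k|^2 .
\end{equation}
Moreover $K'_k\le2K_k+\epsilon_k|g_k|^2\le C\cE_k$, and $\eta_k|g_k\cdot\bar g_k|\le|g_k|(2\epsilon_kK_k')^{1/2}\le o(1)\cE_k$. We have
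\[
\frac{\epsilon_{k+1}}{\epsilon_k}\le\Big(1-\frac\alpha t\Big)\Big(1-\frac{b_{k+1}}t\Big),\qquad
\mu^2\Big(1-\frac{b_{k+1}}t\Big)\le1-\Big(1-\frac1t\Big)\Big(1-\mu^2+\frac{b_{k+1}}t\Big).
\]
With $r_{k+1}=\mu p_k$, these give $K_{k+1}\le(1-\alpha/t)K_k'-(1-2/t)D_k$. Adding the descent inequality for $f$ and using \eqref{Kprime}, we get
\begin{equation}\label{energy}
\cE_{k+1}\le\cE_k-\frac\alpha tK_k-D_k+o(1)\Big(\frac{\cE_k}t+D_k\Big)-\eta_kg_k\cdot e_k+\frac L2\eta_k^2|\hat g_k|^2 .
\end{equation}

\emph{Step 2: the cross term.} Let $v_k=\chi_k/A_k$, a probability density with respect to $\varrho$. By Lemma \ref{lem:ker}, and because $1\le\chi_k/\chi_{k+1}\le t/(t-1)$,
\[
v_k\le\frac{k+1}{W_k},\qquad (1-\mu)v_k\le\frac2{W_k},\qquad |v_k-v_{k+1}|\le\frac{v_{k+1}}{k+1}.
\]
Put $Q_k=\int r_kv_k\,d\varrho$ and $J_k=x_k\cdot Q_k/(k+1)$. Jensen's inequality gives, for $n\ge k$,
\begin{equation}\label{Qbound}
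|Q_k|^2\le\frac{2(k+1)K_k}{\eta_k},\qquad \Big(\int(1-\mu)|p_k|v_n\,d\varrho\Big)^2\le\frac{4D_k}{\eta_k}.
\end{equation}
In particular $|J_k|\le C\omega_k^{-1/2}\cE_k$.

By \eqref{aux}, $Q_{k+1}=Q_k+g_k+B_k$ with $B_k=\int(\mu v_{k+1}-v_k)p_k\,d\varrho$. Hence
\begin{equation}\label{virial}
t(J_{k+1}-J_k)=x_k\cdot g_k+x_k\cdot B_k-J_k-\eta_k\bar g_k\cdot Q_{k+1}-\eta_ke_k\cdot Q_{k+1}.
\end{equation}
The bounds on $v_k$ give $|B_k|\le2(D_k/\eta_k)^{1/2}+2(K'_k/\omega_k)^{1/2}$, so that
\[
|x_k\cdot B_k|/t\le C\omega_k^{-1/2}(\cE_k/t+D_k).
\]
The main term is estimated by the Cauchy--Schwarz inequality and Lemma \ref{lem:ker} at index $k+1$:
\begin{equation}\label{key}
\eta_k|\bar g_k\cdot Q_{k+1}|\le\frac{\epsilon_k}{A_{k+1}}\Big(\int|p_k|\,d\varrho\Big)^2\le2tD_k .
\end{equation}

Let $\cL_k=\cE_k-\frac\alpha2J_k$, so that $|\cL_k-\cE_k|\le o(1)\cE_k$. In $\cL_{k+1}-\cL_k$, the term \eqref{key} contributes at most $\alpha D_k$. This is absorbed by $-D_k$ in \eqref{energy}, since $\alpha<1$. For $k\ge k_0$ we obtain
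\begin{equation}\label{lyap}
\cL_{k+1}\le\cL_k-\frac\alpha t\Big(K_k+\frac{x_k\cdot g_k}2\Big)+o(1)\frac{\cE_k}t-\frac{1-\alpha}2D_k+\eta_kN_k\cdot e_k+\frac L2\eta_k^2|\hat g_k|^2 .
\end{equation}
Here $N_k=-g_k+\frac\alpha{2t}Q_{k+1}$ is $\cF_k$-measurable, and $|N_k|^2\le C\cL_k$.

\emph{Step 3: a first rate.} Fix $\theta\in(2\alpha-1,\alpha)$. By \eqref{basic}, $K_k+\frac12x_k\cdot g_k\ge\frac12\cE_k$. After increasing $k_0$, this gives
\[
0\le\cL_{k+1}\le\Big(1-\frac\theta{2t}\Big)\cL_k+\eta_kN_k\cdot e_k+\frac L2\eta_k^2|\hat g_k|^2 .
\]
Let $a_k=\|\cL_k\|_{L^2}$ and $\Gamma_k=1+\max_{j\le k}\|x_j\|_{L^4}^2$. Since $\tau_k$ is independent of $\cF_k$, we have $\|\hat g_k\|_{L^4}^2+\|e_k\|_{L^4}^2\le C\Gamma_k$. The first two terms on the right of the last display are orthogonal. Therefore
\[
a_{k+1}\le\Big[\Big(1-\frac\theta{2t}\Big)^2a_k^2+C\eta_k^2a_k\Gamma_k\Big]^{1/2}+C\eta_k^2\Gamma_k\le\Big(1-\frac\theta{2t}\Big)a_k+C\eta_k^2\Gamma_k .
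\]
Induction on \eqref{asgd} bounds $\Gamma_{k_0}$ and $a_{k_0}$ independently of the kernel. Since $\Gamma_k\le C(1+\max_{k_0\le j\le k}a_j)$ and $\sum\eta_k^2<\infty$, it follows that $\sup_k\Gamma_k\le C$. Choose $s$ with $\alpha-\frac12<s<\min\{\theta/2,2\alpha-1\}$. Chung's lemma gives $a_k\le Ck^{-s}$, and so
\begin{equation}\label{fourth}
\E\cL_k^2=o(k^{1-2\alpha}).
\end{equation}

\emph{Step 4: the full rate.} By \eqref{basic}, $K_k+\frac12x_k\cdot g_k\ge(1-\delta)\cE_k-C_\delta\cE_k^2$ for every $\delta>0$. Choose $\delta$ with $(1-\delta)\alpha>\theta$. Taking expectations in \eqref{lyap} and using \eqref{fourth}, we find for large $k$
\begin{equation}\label{rec}
\E\cL_{k+1}\le\Big(1-\frac\theta t\Big)\E\cL_k-\frac{1-\alpha}2\E D_k+Ck^{-2\alpha}.
\end{equation}
Chung's lemma gives $\E\cE_k\le Ck^{1-2\alpha}$, which bounds $\E|x_k|^2$. The probability of reading $x_j$ at step $k$ is nondecreasing in $j\le k$. Hence
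\[
\E|y_k|^2\le\frac C{k+1}\sum_{j\le k}(j+1)^{1-2\alpha}\le Ck^{1-2\alpha}.
\]

Dividing \eqref{rec} by $\eta_k$ and summing by parts yields
\begin{equation}\label{diss}
\sum_{k<n}\E D_k/\eta_k\le Cn^{1-\alpha}.
\end{equation}
Finally, \eqref{aux} gives $\sum_{k<n}g_k=r_n+(1-\mu)\sum_{k<n}p_k$ for every $\mu$. Integrate this identity against $v_n\,d\varrho$. By \eqref{Qbound} and \eqref{diss},
\[
\E\Big|\sum_{k<n}g_k\Big|^2\le2\E|Q_n|^2+8n\sum_{k<n}\E D_k/\eta_k\le Cn^{2-\alpha}.\qedhere
\]
\end{proof}

\section{Optimal averaging for ASGD}

We average the reads and taper the last few of them:
\begin{equation}\label{est}
\hat x_n=\frac{\sum_{k<n}\phi_ky_k}{\sum_{k<n}\phi_k},\qquad \phi_k=\min\Big\{1,\frac{n-k}{\ell}\Big\},\qquad \ell=\lceil n^{(2+\alpha)/3}\rceil .
\end{equation}
This requires one running sum and the point at which each gradient was evaluated. The iteration \eqref{asgd} is unchanged, and no delivered gradient is discarded or reweighted.

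\begin{theorem}\label{thm:main}
Let $3/4<\alpha<1$, and let the staleness come from a completely monotone kernel or from a pool of any size. Then for all $n\ge1$,
\begin{equation}\label{mainbound}
\E\Big|\sqrt n\,(\hat x_n-x^*)+\frac1{\sqrt n}\sum_{k<n}H^{-1}\nabla f_{\gamma_k}(x^*)\Big|\le C\big(n^{-(1-\alpha)/6}+n^{-(2\alpha-3/2)}\big),
\end{equation}
where $C$ does not depend on the kernel or on $M$. In particular $\sqrt n(\hat x_n-x^*)\Rightarrow N(0,V)$, even if the kernel or the pool size changes arbitrarily with $n$.
\end{theorem}

\begin{proof}
Since $|g_k-Hx_k|\le L'|x_k|^2$, Theorem \ref{thm:mom} gives
\[
\E|X_k|\le C\big((k+1)^{1-\alpha/2}+(k+1)^{2-2\alpha}\big).
\]
Put $q_k=\phi_k/\eta_k$ for $0\le k\le n$, and $q_{-1}=q_{n+1}=0$. Two summations by parts give
\[
\sum_{k<n}\phi_k\hat g_k=\sum_{k<n}q_k(x_k-x_{k+1})=-\sum_{k=0}^n(q_{k+1}-2q_k+q_{k-1})X_k .
\]
The second differences are bounded by $C(k+1)^{\alpha-2}$, plus terms coming from the taper whose sum is at most $Cn^\alpha/\ell$. Hence, for any $\alpha\in(1/2,1)$,
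\begin{equation}\label{tele}
\E\Big|\sum_{k<n}\phi_k\hat g_k\Big|\le C\big(n^{(2+\alpha)/6}+n^{4(1-\alpha)/3}\big).
\end{equation}

As in \cite{pj}, we now linearize:
\begin{equation}\label{lin}
\hat g_k=Hy_k+\xi_k+\big[\hat g_k-\xi_k-\nabla f(y_k)\big]+\big[\nabla f(y_k)-Hy_k\big].
\end{equation}
The first bracket is a martingale difference with second moment at most $L^2\E|y_k|^2$. Its weighted sum is therefore $O(n^{1-\alpha})$ in $L^2$. The weighted sum of the second bracket is $O(n^{2-2\alpha})$ in $L^1$. Also $\sum_{k<n}(1-\phi_k)\xi_k$ is $O(\sqrt\ell)$ in $L^2$. Thus
\[
\E\Big|H\sum_{k<n}\phi_ky_k+\sum_{k<n}\xi_k\Big|\le C\big(n^{(2+\alpha)/6}+n^{2-2\alpha}\big).
\]
Since $\sum_{k<n}\phi_k=n-(\ell-1)/2\ge n/2$, this proves \eqref{mainbound}.
\end{proof}

We note two consequences. (i) Confidence intervals need no knowledge of the staleness, $H$ or $\Sigma$. Fix an integer $B\ge2$ and a vector $u$ with $u^TVu>0$. By \eqref{mainbound}, the numbers $u\cdot(j\hat x_{jn}-(j-1)\hat x_{(j-1)n})$, $1\le j\le B$, are asymptotically independent Gaussians with mean $u\cdot x^*$ and a common variance. The Student interval built from these batch means has asymptotically exact coverage, uniformly over the kernel and $M$. (ii) With $M=\infty$, the pool produces an efficient estimator from $n$ samples in expected time at most $1+\log n$. The coefficient of $\log n$ is the same for every objective.

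The classical range of exponents is $1/2<\alpha<1$. The narrower range in Theorem \ref{thm:main} is not an artifact of the proof.

\begin{proposition}\label{prop:34}
Let $d=1$, $w\equiv1$, and $f_\gamma'(x)=x+\frac{x^2}{2(1+x^2)}+\gamma$, where $\gamma=\pm1$ with equal probability. If $1/2<\alpha\le3/4$, there is $c>0$ such that $\E\hat x_n-x^*\le-cn^{1-2\alpha}$ for all large $n$. In particular, the left side of \eqref{mainbound} does not tend to zero.
\end{proposition}

The proof is in Appendix A.

Completely monotone kernels give recent iterates at least their uniform share of the reads, and some hypothesis of this kind is needed. Call a method \emph{linear} if each iterate, and the output $\tilde x_n$ after $n$ updates, is $x_0$ plus a linear combination of the gradients received so far. The coefficients are deterministic. They may depend on $n$, on the staleness sequence and on bounds for the curvature, but not otherwise on the objective. This covers step size schedules, staleness-dependent weights, momentum and averaging.

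\begin{proposition}\label{prop:det}
Let $0<\delta<1$ and $\kappa>1$, and let the staleness be deterministic with $\tau_k\ge\delta k$. Take $x_0=1$ and $f_\gamma(x)=ax^2/2+\gamma x$, with $\gamma$ as above. Then every linear method satisfies
\[
\max_{1\le a\le\kappa}\E|\tilde x_n-x^*|\ge\exp\Big(-\frac{2(1+\delta^{-1}\log n)}{\sqrt\kappa-1}\Big).
\]
The right side is of larger order than $n^{-1/2}$ when $\sqrt\kappa>1+4/\delta$.
\end{proposition}

\begin{proof}
We use the classical polynomial argument; compare the lower bounds for fixed delays in \cite{ass}. The mean $\E\tilde x_n$ is a polynomial in $a$ that equals $1$ at $a=0$. Let $R_k$ be the largest possible degree after $k$ updates. Then $R_0=0$ and $R_k\le1+R_{\lfloor(1-\delta)k\rfloor}$, so $R_n\le1+\delta^{-1}\log n$. By the extremal property of the Chebyshev polynomials, the maximum of $|\E\tilde x_n|$ over $[1,\kappa]$ is at least $(1+2/(\sqrt\kappa-1))^{-R_n}$.
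\end{proof}

Thus a deterministic staleness $\lceil k/100\rceil$ rules out the worst-case rate $n^{-1/2}$ for linear methods on ill-conditioned quadratics. A uniformly random staleness that is fifty times larger on average costs nothing asymptotically.

\section{The usual average of the iterates}

We turn to $\bar x_n=\frac1{n+1}\sum_{k\le n}x_k$ in the kernel model. Constants may now depend on the kernel. The expected read of \cite{aly} is $m_k=\E[y_k\mid\cF_k]$, and $W_km_k=(w*x)_k:=\sum_{l\le k}w_lx_{k-l}$. With $\zeta_k=\hat g_k-Hm_k$, the iteration becomes
\begin{equation}\label{volt}
H(w*x)_k+\frac{W_k}{\eta_k}(x_{k+1}-x_k)=-W_k\zeta_k .
\end{equation}
By \eqref{lin},
\begin{equation}\label{zeta}
\zeta_k=\xi_k+\zeta_k'+\zeta_k'',\qquad \E[\zeta_k'\mid\cF_k]=0,\qquad \E|\zeta_k'|^2+\E|\zeta_k''|\le C\,\E|y_k|^2 .
\end{equation}

\subsection{Summable kernels}

\begin{theorem}\label{thm:sum}
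Let $1/2<\alpha<1$, and let $w$ be any probability distribution on $\{0,1,2,\dots\}$. Then $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,V)$.
\end{theorem}

\begin{proof}
Let $u_k=\E f(x_k)$ and $\Gamma_k=1+\max_{j\le k}u_j$. Choose $l_0$ with $1-W_{l_0}\le\lambda/(32L)$. For $l\le l_0$ we use
\[
-2g_k\cdot g_{k-l}\le-|g_k|^2+|g_k-g_{k-l}|^2,\qquad \E|g_k-g_{k-l}|^2\le C\eta_k^2\Gamma_k .
\]
For $l>l_0$ we use $-2g_k\cdot g_{k-l}\le|g_k|^2+|g_{k-l}|^2$. With $h_k=\lambda\eta_k/8$, the descent inequality and \eqref{basic} give, for large $k$,
\[
u_{k+1}\le(1-h_k)u_k+h_kz_k,\qquad z_k=\frac{16L}\lambda\sum_{l_0<l\le k}w_lu_{k-l}+C\eta_k\Gamma_k .
\]
The convolution in $z_k$ has total weight at most $1/2$. Hence $\Gamma_{k+1}\le(1+C\eta_k^2)\Gamma_k$, and $\Gamma_k$ is bounded.

An irregular tail can replay early gradients at late times, so we estimate $u$ in $\ell^p$. Since $\alpha^2>2\alpha-1$, we can choose
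\[
1/\alpha<p<\min\{2,\ \alpha/(2\alpha-1)\}.
\]
By convexity, $u_{k+1}^p\le(1-h_k)u_k^p+h_kz_k^p$. Divide by $h_k$ and sum, using $1/h_k-1/h_{k-1}\to0$. Young's convolution inequality and $\sum\eta_k^p<\infty$ then give
\[
\frac{u_{n+1}^p}{h_n}+\frac34\sum_{k\le n}u_k^p\le C+\Big(\frac12\Big(\sum_{k\le n}u_k^p\Big)^{1/p}+C\Big)^p .
\]
It follows that $u\in\ell^p$ and $u_n\le Cn^{-\alpha/p}$. By the choice of $p$, there is $s\in(0,1/2)$ such that
\[
\E|x_n|/\eta_n\le Cn^s,\qquad \sum_{k\le n}W_k\E|y_k|^2\le\sum_{k\le n}\E|x_k|^2=o(\sqrt n).
\]

Now sum \eqref{volt} over $k\le n$. The increments of $W_k/\eta_k$ are at most $(w_k+1/(k+1))/\eta_k$. After summation by parts, the second term on the left therefore contributes $O(n^s)$ in $L^1$. Together with \eqref{zeta} and $W_k\to1$, this shows that
\[
\E\Big|H(w*X)_n+\sum_{k\le n}\xi_k\Big|=o(\sqrt n).
\]
For every $l_1$ we also have
\[
\E|X_n-(w*X)_n|\le Cl_1+2(1-W_{l_1})\max_{j\le n}\E|X_j| .
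\]
One large $l_1$ gives $\max_{j\le n}\E|X_j|=O(\sqrt n)$. Letting $l_1$ grow then gives $\E|X_n-(w*X)_n|=o(\sqrt n)$. The central limit theorem for $\sum\xi_k$ finishes the proof.
\end{proof}

\subsection{Non-summable kernels}

Write $W(t)=W_{\lfloor t\rfloor}$. Recall that $W$ varies regularly with index $\beta$ if $W(ct)/W(t)\to c^\beta$ as $t\to\infty$, for every $c>0$. In that case $\mathbb{P}(\tau_k\le ck)\to c^\beta$ for $0<c\le1$.

\begin{theorem}\label{thm:tan}
Let $3/4<\alpha<1$. Let $w$ be completely monotone, and let $W$ vary regularly with index $\beta\in[0,1)$.
\begin{enumerate}
\item[(i)] If $\beta<1/2$, then
\[
\sqrt n\,(\bar x_n-x^*)\Rightarrow N\Big(0,\frac{\tan\pi\beta}{\pi\beta}\,V\Big),
\]
where the factor is read as $1$ for $\beta=0$.
\item[(ii)] If $\beta\ge1/2$, then for each eigenvector $u$ of $H$ there are numbers $\sigma_n\to\infty$ such that
\[
\frac{\sqrt n}{\sigma_n}\,u\cdot(\bar x_n-x^*)\Rightarrow N(0,u^TVu),\qquad \sigma_n^2=n^{\frac{(2\beta-1)(1-\alpha)}{1+\beta}+o(1)} .
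\]
\end{enumerate}
\end{theorem}

The idea is to freeze the coefficient in \eqref{volt} at time $n$ and invert the resulting convolution. For an eigenvalue $a$ of $H$, put
\[
\hat w(z)=\sum_lw_lz^l,\qquad F(z)=z\hat w(z)+\frac{1-z}{a\epsilon_n}.
\]
The following estimates are proved in Appendix A.

\begin{lemma}\label{lem:sym}
Under the hypotheses of Theorem \ref{thm:tan}, as $z\to1$ in the open unit disc,
\[
\hat w(z)\sim\Gamma(1+\beta)\,W(1/|1-z|)\,e^{-i\beta\arg(1-z)} .
\]
Moreover, uniformly for large $n$ and $|z|<1$,
\[
|F(z)|\asymp W(1/|1-z|)+|1-z|/\epsilon_n,\qquad |(1-z)F'(z)|\le C|F(z)| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:tan}]
Project \eqref{volt} on a unit eigenvector $u$ with eigenvalue $a$, and keep the same letters for the projected quantities.

\emph{Step 1: an exact representation.} For $\iota\in\{0,1\}$, let
\[
\hat\Psi(z)=\sum_{l\ge0}\Psi_lz^l=\frac1{(1-z)^\iota F(z)},\qquad \Phi_k=W_k\Psi_{n-1-k}\quad(0\le k<n).
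\]
Put $d_k=1/\epsilon_n-1/\epsilon_k$, with the conventions $1/\epsilon_{-1}=0$, $x_{-1}=0$ and $\Psi_{-1}=0$. In formal power series, \eqref{volt} reads
\[
aF(z)\sum_{k\ge0}x_kz^k=-\sum_{k\ge0}W_k\zeta_kz^{k+1}+\sum_{k\ge-1}d_k(x_{k+1}-x_k)z^{k+1}.
\]
Multiply by $\hat\Psi$ and take the coefficient of $z^n$. The left side becomes $ax_n$ if $\iota=0$, and $aX_n$ if $\iota=1$. The right side becomes
\begin{equation}\label{rep}
-\sum_{k<n}\Phi_k\zeta_k+\mathcal R,\qquad \mathcal R=\sum_{j=0}^n\big(\Psi_{n-j}d_{j-1}-\Psi_{n-j-1}d_j\big)x_j .
\end{equation}
Since $w_j/W_j\le1/(j+1)$, we have $0\le d_{j-1}-d_j\le2W_n/\omega_j$ for $j\le n$. Summing gives $0\le d_j\le2(n-j)W_n/\omega_j$. Hence
\begin{equation}\label{rem}
\E|\mathcal R|\le2W_n\sum_{j=0}^n\Theta_{n-j}\frac{\E|x_j|}{\omega_j},\qquad \Theta_l=|\Psi_l|+l|\Psi_l-\Psi_{l-1}| .
\end{equation}

We work on the circle $z=e^{(-1+iy)/n}$, $|y|\le\pi n$, with norms $\|\cdot\|_1$ and $\|\cdot\|_2$ for the normalized arc length. The generating function of $l(\Psi_l-\Psi_{l-1})$ is $z((1-z)\hat\Psi)'$. By Lemma \ref{lem:sym}, it is bounded by $C|\hat\Psi|$. Parseval's identity and Cauchy's formula give
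\begin{equation}\label{theta}
\sum_{l\le n}\Theta_l^2\le C\|\hat\Psi\|_2^2,\qquad \max_{l\le n}\Theta_l\le C\|\hat\Psi\|_1 .
\end{equation}
Put $Y=1+|y|$, so that $|1-z|\asymp Y/n$. Lemma \ref{lem:sym} and Potter's bounds \cite[Theorem 1.5.6]{bgt} give, for every $\delta>0$,
\begin{equation}\label{potter}
\frac{|F(z)|}{W_n}\asymp\frac{W(n/Y)}{W_n}+\frac Y{\omega_n},\qquad c_\delta Y^{-\beta-\delta}\le\frac{W(n/Y)}{W_n}\le C_\delta Y^{-\beta+\delta}.
\end{equation}

\emph{Step 2: a better bound on the iterates.} Take $\iota=0$. By \eqref{potter},
\[
W_n^2\|\hat\Psi\|_2^2\le\frac Cn\int_1^\infty\frac{dY}{(1/Y+Y/\omega_n)^2}\le\frac{C\omega_n^{3/2}}n .
\]
Since $\alpha>3/4$, the sequence $\E|\zeta_k''|=O(k^{1-2\alpha})$ is square summable. Hence \eqref{zeta} gives $\E|\sum\Phi_k\zeta_k|\le CW_n\|\hat\Psi\|_2$. Theorem \ref{thm:mom} gives $\E|x_j|/\omega_j\le C(j+1)^{-1/2}$, so \eqref{rem} and \eqref{theta} give $\E|\mathcal R|\le CW_n\|\hat\Psi\|_2\sqrt{\log n}$. Consequently
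\[
\E|x_n|/\omega_n\le C\omega_n^{-1/4}\sqrt{(\log n)/n},
\]
and the sequence $(\E|x_j|/\omega_j)_j$ is square summable.

\emph{Step 3: asymptotic normality.} From now on take $\iota=1$, and put $S_n=W_n\|\hat\Psi\|_2$. By \eqref{potter},
\begin{equation}\label{Sn}
\frac{S_n^2}n\asymp\int_1^{1+\pi n}\frac{dY}{Y^2\big(W(n/Y)/W_n+Y/\omega_n\big)^2}\ge c>0 .
\end{equation}
The arc $|1-z|\le\delta$ contributes at most $C\sqrt\delta\,\|\hat\Psi\|_2$ to $\|\hat\Psi\|_1$. Off this arc, $W_n|\hat\Psi|\le C\eta_n/\delta^2$. Thus $\|\hat\Psi\|_1=o(\|\hat\Psi\|_2)$.

By \eqref{theta}, the vectors $(W_n\Theta_{n-j}/S_n)_j$ and $(\Phi_k/S_n)_k$ are therefore bounded in $\ell^2$, and their largest entries tend to zero. Their pairing with any fixed $\ell^2$ sequence tends to zero. So $\mathcal R$ and $\sum\Phi_k\zeta_k''$ are $o(S_n)$ in $L^1$. The same holds for $\sum\Phi_k\zeta_k'$, because $\E|\zeta_k'|^2\to0$. We conclude that
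\begin{equation}\label{normal}
\E\Big|aX_n+\sum_{k<n}\Phi_k\xi_k\Big|=o(S_n),\qquad \max_k|\Phi_k|=o(S_n).
\end{equation}

\emph{Step 4: the case $\beta<1/2$.} For fixed $y$, Lemma \ref{lem:sym} gives
\[
W_n\hat\Psi(z)/n\to(1-iy)^{\beta-1}/\Gamma(1+\beta).
\]
By \eqref{potter}, the left side is dominated by $CY^{\beta+\delta-1}$, which is square integrable for small $\delta$. Hence $S_n=O(\sqrt n)$ and
\[
\Big\|W_n\hat\Psi-\frac{n^\beta(1-z)^{\beta-1}}{\Gamma(1+\beta)}\Big\|_2=o(\sqrt n).
\]
The Taylor coefficients of $(1-z)^{\beta-1}$ are asymptotic to $l^{-\beta}/\Gamma(1-\beta)$. Parseval's identity, regular variation and the reflection formula now show that $s\mapsto\Phi_{\lfloor ns\rfloor}$ converges in $L^2(0,1)$ to
\[
\varphi(s)=\frac{\sin\pi\beta}{\pi\beta}\Big(\frac s{1-s}\Big)^\beta .
\]
This limit does not depend on $a$, so up to a negligible error the same weights serve for all eigenvectors. Moreover,
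\[
\int_0^1\varphi^2=\Big(\frac{\sin\pi\beta}{\pi\beta}\Big)^2\frac{2\pi\beta}{\sin2\pi\beta}=\frac{\tan\pi\beta}{\pi\beta}.
\]
Part (i) follows from \eqref{normal} and the Lindeberg--Feller theorem.

\emph{Step 5: the case $\beta\ge1/2$.} The integrand in \eqref{Sn} tends to $Y^{2\beta-2}$, so $S_n^2/n\to\infty$ by Fatou's lemma. Splitting the integral at $Y=\omega_n^{1/(1+\beta)}$ and using \eqref{potter} gives
\[
S_n^2/n=\omega_n^{(2\beta-1)/(1+\beta)}\,n^{o(1)} .
\]
It remains to show that $\sum_k\Phi_k^2\asymp S_n^2$. Recall that $S_n^2=W_n^2\sum_le^{-2l/n}\Psi_l^2$, which gives the upper bound. For the lower bound, $|(1-z)\hat\Psi'|\le C|\hat\Psi|$ implies
\[
W_n^2\sum_ll^2e^{-2l/n}\Psi_l^2\le Cn^3\int_1^\infty Y^{2\beta+2\delta-4}\,dY=O(n^3).
\]
The terms with $l>n/2$ therefore contribute only $O(n)=o(S_n^2)$ to $S_n^2$. For the other terms, $W_{n-1-l}\ge cW_n$. Part (ii) follows from \eqref{normal}, with $\sigma_n^2=\sum_k\Phi_k^2/n$.
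\end{proof}

The function $\varphi$ explains the loss. Averaging the iterates undoes the memory kernel, and this puts too much weight on the most recent samples. Averaging the reads weights the samples equally.

\section{Conclusion}

For completely monotone kernels, and for a gradually started pool of exponential-time workers, the size of the staleness places no limit on the asymptotic efficiency of ASGD. One step size schedule and one estimator work for the whole class. The usual average of the iterates is efficient for every summable kernel, but it can lose first the constant and then the rate when the staleness grows linearly.

Our results require the staleness to be independent of the samples. We have not optimized the remainder in Theorem \ref{thm:main}, whose constant may be large for ill-conditioned problems. We also leave open which non-summable kernels outside the completely monotone class permit efficient estimation.

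\begin{thebibliography}{99}
\bibitem{aly} J.~An, J.~Lu, and L.~Ying. Stochastic modified equations for the asynchronous stochastic gradient descent. arXiv:1805.08244, 2018.
\bibitem{ass} Y.~Arjevani, O.~Shamir, and N.~Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. In \emph{Algorithmic Learning Theory}, 2020.
\bibitem{agk} A.~Attia, O.~Gaash, and T.~Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503, 2024.
\bibitem{bgt} N.H. Bingham, C.M. Goldie, and J.L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{cdr} S.~Chaturapruek, J.C. Duchi, and C.~R\'e. Asynchronous stochastic convex optimization: the noise is in the noise and SGD don't care. In \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{cohen} A.~Cohen, A.~Daniely, Y.~Drori, T.~Koren, and M.~Schain. Asynchronous stochastic optimization robust to arbitrary delays. arXiv:2106.11879, 2021.
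\bibitem{duchiruan} J.C. Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.}, 49:21--48, 2021.
\bibitem{gps} S.~Gadat, F.~Panloup, and S.~Saadane. Stochastic heavy ball. \emph{Electron. J. Stat.}, 12:461--529, 2018.
\bibitem{hy} R.~Hannah and W.~Yin. On unbounded delays in asynchronous parallel fixed-point algorithms. arXiv:1609.04746, 2016.
\bibitem{ksj} A.~Koloskova, S.U. Stich, and M.~Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307, 2022.
\bibitem{ln} J.J. Levin and J.A. Nohel. Note on a nonlinear Volterra equation. \emph{Proc. Amer. Math. Soc.}, 14:924--929, 1963.
\bibitem{mbew} K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638, 2022.
\bibitem{mit} I.~Mitliagkas, C.~Zhang, S.~Hadjis, and C.~R\'e. Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774, 2016.
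\bibitem{pj} B.T. Polyak and A.B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855, 1992.
\bibitem{rrk} A.~Redder, A.~Ramaswamy, and H.~Karl. Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays. arXiv:2305.07091, 2023.
\bibitem{ruppert} D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.
\bibitem{sk} S.U. Stich and S.P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed updates. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{villani} C.~Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.}, 202(950), 2009.
\bibitem{zhou} Z.~Zhou, P.~Mertikopoulos, N.~Bambos, P.W. Glynn, and Y.~Ye. Distributed stochastic optimization with large delays. arXiv:2107.02919, 2021.
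\bibitem{zy} Y.~Zhu and L.~Ying. A sharp convergence rate for the asynchronous stochastic gradient descent. arXiv:2001.09126, 2020.
\end{thebibliography}

\section*{Appendix A: auxiliary computations}

\subsection*{A.1 Proof of Lemma \ref{lem:ker}}

Put $Y=(k+1)(1-\mu)$, $Z=(1+\mu)Y$ and $b=b_k$, and let
\[
\psi=\frac1{k+1}\sum_{l\le k}\mu^l\le\min\{1,1/Y\}\le\chi_k .
\]
Since $\int\psi\,d\varrho=W_k/(k+1)$, the first claim follows.

If $b=0$, then $\varrho=\delta_0$ and the second claim is immediate. Otherwise $\int\psi\,d\varrho=\int(\mu^k/b)\,d\varrho$ by the definition of $b$. It therefore suffices to prove the pointwise inequality
\[
\frac1{Z+b}+\psi\le\chi_k+\frac{\mu^k}b .
\]
There are three cases.
\begin{itemize}
\item If $Y\ge2$, the left side is at most $2/Y=\chi_k$.
\item If $5/4\le Y\le2$, the left side is at most $\big(\frac1{1+\mu}+1-\mu^{k+1}\big)/Y$. As $k\to\infty$, this tends uniformly to $(3/2-e^{-Y})/Y$, which is less than $1=\chi_k$ on $[5/4,2]$.
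\item If $Y\le5/4$, then $\psi\le1=\chi_k$ and $b/(Z+b)\le1/(1+Z)$. So we need $\mu^{-k}\le1+Z$. By convexity,
\[
\mu^{-k}\le e^{Y/\mu}\le1+\tfrac45\big(e^{5/(4\mu)}-1\big)Y .
\]
Here $\mu\to1$ uniformly as $k\to\infty$, and $\frac45(e^{5/4}-1)<2$. Hence the right side is at most $1+(1+\mu)Y=1+Z$ for large $k$.\qed
\end{itemize}

\subsection*{A.2 Proof of Lemma \ref{lem:sym}}

Karamata's theorem for power series \cite[Corollary 1.7.3]{bgt} states that $\hat w(1-h)\sim\Gamma(1+\beta)W(1/h)$ as $h\downarrow0$. The formula
\[
\hat w(1-hs)=\int\frac{\varrho(d\mu)}{1-\mu+\mu hs}
\]
extends the left side analytically to the sector $|\arg s|<3\pi/4$. In this sector $|1-\mu+\mu hs|\ge c\min\{1,|s|\}(1-\mu+\mu h)$. So the functions $s\mapsto\hat w(1-hs)/\hat w(1-h)$ are locally bounded, uniformly in $h$. They converge to $s^{-\beta}$ for $s>0$. By Vitali's theorem they converge locally uniformly, together with their derivatives. Taking $h=|1-z|$ and $s=(1-z)/h$ gives the asymptotic formula for $\hat w$. It also gives $|(1-z)\hat w'(z)|\le CW(1/|1-z|)$ near $z=1$.

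In the disc, $|\arg(1-z)|<\pi/2$. As $z\to1$, the angle between the two summands of $F$ is thus at most $(1+\beta)\pi/2+o(1)$, which stays below $\pi$. On a fixed neighborhood of $1$, $|F|$ is therefore comparable to the sum of their moduli. Outside that neighborhood, $\hat w$ and $\hat w'$ are bounded because $|1-\mu z|\ge|1-z|/2$. There the second summand dominates, since $\epsilon_n\to0$. The bound on $F'=\hat w+z\hat w'-1/(a\epsilon_n)$ follows from the same estimates.\qed

\subsection*{A.3 Proof of Proposition \ref{prop:34}}

Here $x^*=0$, $H=1$ and $f''\ge1/2$. We use the notation of Section 3, with $\varrho=\delta_1$, $r_k=\sum_{j<k}g_j$ and $K_k=\epsilon_kr_k^2/2$. Strong convexity and $\E[\hat g_k^2\mid\cF_k]\ge1$ give
\[
\E f(x_{k+1})\ge\E[f(x_k)-\eta_kg_k\bar g_k]+\eta_k^2/4 .
\]
Also $K_{k+1}\ge(1-2/t)K'_k$ and $\epsilon_k\le C/t$. By \eqref{Kprime},
\[
\E\cE_{k+1}\ge(1-C/t)\E\cE_k+\eta_k^2/4 .
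\]
Iterating from $\lfloor k/2\rfloor$ to $k$ gives $\E\cE_k\ge ck^{1-2\alpha}$.

Next we show that part of this energy is potential. We have
\[
\E[x_{k+1}r_{k+1}-x_kr_k]=\E[x_kg_k-\epsilon_kr_{k+1}^2]\le\E[x_kg_k-2K_{k+1}].
\]
By Theorem \ref{thm:mom}, $|\E x_nr_n|\le Cn^{3(1-\alpha)/2}=o(n^{2-2\alpha})$. Summing therefore gives
\[
\sum_{k\le n}\E K_k\le C\sum_{k\le n}\E x_k^2+o(n^{2-2\alpha}),
\qquad\text{and hence}\qquad
\sum_{k\le n}\E x_k^2\ge cn^{2-2\alpha}.
\]
The reads are uniform, $x^2/(1+x^2)\ge x^2-x^4$, and $\E x_k^4=o(k^{1-2\alpha})$ by \eqref{fourth}. Thus $\E[y_k^2/(1+y_k^2)]\ge ck^{1-2\alpha}$ for large $k$. Finally,
\[
\sum_{k<n}\phi_k\E y_k=\sum_{k<n}\phi_k\E\hat g_k-\frac12\sum_{k<n}\phi_k\E\frac{y_k^2}{1+y_k^2}.
\]
For $\alpha\le3/4$, the first sum on the right is $o(n^{2-2\alpha})$ by \eqref{tele}. This proves the claim.\qed

\section*{Appendix B: dynamics of the worker pool}

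We prove Theorem \ref{thm:mom} for the pool. Let $\nu_k$ be the number of workers that read $x_k$. Thus $\nu_k=2$ for $1\le k<M$, and $\nu_k=1$ otherwise. Before update $k$, consider the points held by the other $M_k-\nu_k$ active workers. Let $R_k$ be the sum of $\nabla f$ over these points, and $T_k$ the sum of $|\nabla f|^2$. With $S_k=R_k+\nu_kg_k=M_k\bar g_k$ and $h_k=\nabla f(y_k)$,
\[
R_{k+1}=S_k-h_k,\qquad T_{k+1}=T_k+\nu_k|g_k|^2-|h_k|^2 .
\]
In $U_k=|R_k|^2+T_k$, the terms $|h_k|^2$ cancel from one step to the next. Using $|S_k|^2=|R_k|^2+2\nu_kg_k\cdot S_k-\nu_k^2|g_k|^2$, we obtain
\begin{align*}
\E[U_{k+1}\mid\cF_k]&\le U_k+2\nu_kM_k\,g_k\cdot\bar g_k-2M_k|\bar g_k|^2,\\
\E[x_{k+1}\cdot R_{k+1}\mid\cF_k]&\ge x_k\cdot R_k+\nu_kx_k\cdot g_k-x_k\cdot\bar g_k-\eta_kM_k|\bar g_k|^2 .
\end{align*}

Define
\[
K_k=\frac{\eta_kU_k}{2\nu_kM_k},\qquad D_k=\frac{\eta_k|\bar g_k|^2}{\nu_k},\qquad J_k=\frac{x_k\cdot R_k}{\nu_k(k+1)},
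\]
and put $\cE_k=f(x_k)+K_k$ and $\cL_k=\cE_k-\alpha J_k$. Since $M_k\le k+1$, we again have $|J_k|\le C\omega_k^{-1/2}\cE_k$. Write $t=k+2$. If $\nu_{k+1}=\nu_k$, the two inequalities above give
\begin{align*}
\E[K_{k+1}\mid\cF_k]&\le(1-\alpha/t)(K_k+\eta_kg_k\cdot\bar g_k-D_k),\\
t\big(\E[J_{k+1}\mid\cF_k]-J_k\big)&\ge x_k\cdot g_k-J_k-|x_k||\bar g_k|-tD_k .
\end{align*}
The terms $|x_k||\bar g_k|/t$ and $\eta_k|g_k||\bar g_k|/t$ are at most $o(1)(\cE_k/t+D_k)$. Fix $\theta\in(2\alpha-1,\alpha)$. The descent inequality and $x_k\cdot g_k\ge f(x_k)$ then yield, for $k\ge k_0$,
\[
\E\cL_{k+1}\le\Big(1-\frac\theta t\Big)\E\cL_k-\frac{1-\alpha}2\E D_k+C\eta_k^2\big(1+\E|y_k|^2\big).
\]

The only $k\ge1$ with $\nu_{k+1}\ne\nu_k$ is $k=M-1$. There the inequality holds if $\cL_{k+1}$ is computed with $\nu_k$ in place of $\nu_{k+1}$. Restoring $\nu_{k+1}$ doubles $K_{k+1}$ and $J_{k+1}$, and so multiplies $\cL_{k+1}$ by at most $3$. This happens once and only changes the constants.

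The reads satisfy
\[
\E|y_{k+1}|^2=\Big(1-\frac{\nu_{k+1}}{M_{k+1}}\Big)\E|y_k|^2+\frac{\nu_{k+1}}{M_{k+1}}\E|x_{k+1}|^2,\qquad \frac1{k+2}\le\frac{\nu_{k+1}}{M_{k+1}}\le1 .
\]
In particular $\E|y_k|^2\le\max_{j\le k}\E|x_j|^2$, and $\sum\eta_k^2<\infty$ shows that all these moments are bounded. We thus recover \eqref{rec}, and with it $\E\cE_k\le Ck^{1-2\alpha}$ and \eqref{diss}. Induction in the last display gives
\[
\E|y_k|^2\le\frac C{k+1}\sum_{j\le k}(j+1)^{1-2\alpha}\le Ck^{1-2\alpha}.
\]

Finally,
\[
\sum_{k<n}\nu_kg_k=R_n+\sum_{k<n}\bar g_k+\sum_{k<n}(h_k-\bar g_k).
\]
Each of the three terms has second moment at most $Cn^{2-\alpha}$. This follows, respectively, from the bound on $\E K_n$, from \eqref{diss}, and from the orthogonality of martingale differences. Since $\nu_k$ changes value at most twice, the same bound holds for $\sum_{k<n}g_k$.\qed

\end{document}
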